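# AN UNKNOWN SINGULAR FREQUENCY COSTS TWO PARAMETERS: FORECAST RISK AND THE FIC FOR GAUSSIAN TIME SERIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a stationary zero-mean Gaussian time series whose spectral density has a smooth parametric part and finitely many power-law poles, power-law zeros or jumps, at distinct unknown frequencies inside $(0,\pi)$. These frequencies can be estimated at rate $n$, yet they contribute to forecast risk at the same order as ordinary parameters. Under identifiability and nondegeneracy conditions, we find the exact asymptotic minimax risk for estimating the conditional mean of any polynomially bounded function of finitely many future values. The same series is used for fitting and forecasting. For one-step prediction, with $p$ regular shape parameters and $r$ unknown frequencies, the minimax excess mean squared error is asymptotically $(p+2r)\sigma^2/n$. The factor two does not depend on the type, strength or position of the singularity, and posterior means attain the bound. We also derive the risk formula underlying the conditional focused information criterion for these models, including candidates that fix a frequency at a slightly wrong value.

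*Key words and phrases.* Final prediction error, focused inference, Gegenbauer processes, minimax prediction, non-regular models, spectral jumps.

## 1. INTRODUCTION AND SUMMARY

Model selection for forecasting rests on a counting rule: each estimated parameter adds $\sigma^2/n$ to the one-step mean squared prediction error. The rule underlies the final prediction error of Akaike (1969). It was first derived by pretending that the series being forecast is independent of the series being fitted. Versions for a single realisation are given by Ing & Wei (2005) for autoregressions, by Chan & Ing (2011) for ARMA models, and by Chan et al. (2013) for fractional models, whose spectral singularity lies at the known frequency zero.

Hermansen & Hjort (2015) carry such risk calculations over to general questions about the future, such as the conditional probability of crossing a threshold. Their conditional focused information criterion (cFIC) extends the FIC of Claeskens & Hjort (2003). It requires a smooth spectrum and a focus depending on a fixed number of recent observations. Their Remarks F and G raise the problems of foci depending on the entire record and of spectral jumps at unknown locations. We treat these two problems together, and include poles and zeros.

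Estimation theory suggests that the unknown locations should be harmless. Giraitis et al. (2001) estimate a pole at rate $n$ and show that the other estimates behave as if it were known; see Hidalgo (2005) for a semiparametric counterpart. Taniguchi (2008) develops a non-regular theory for jumps, in which Bayes estimators are efficient. To our knowledge, the effect of estimating these locations on forecast risk has not been determined.

We find that the effect is of first order and has a universal size. Take the parametric Gaussian models of Assumption 3.1, with singularities known to be present at $r$ distinct interior frequencies $\lambda_j$. Let the focus be the conditional mean of a polynomially bounded function of finitely many future values. The best attainable mean squared error, multiplied by $n$, then tends to
$$
\mathrm E\{\nabla\mu(\mathcal H)^\top J^{-1}\nabla\mu(\mathcal H)\}+2\sum_{j=1}^r \mathrm E|Q(\lambda_j,\mathcal H)|^2. \tag{1.1}
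$$
Here $\mathcal H$ is the past, and the first term is the familiar one for regular parameters. The function $Q$ is the transfer function from the future innovations to the quantity being forecast. For one-step prediction (1.1) equals $(p+2r)\sigma^2$. The lower bound covers all forecasting methods, in the minimax sense and on average over every parameter box.

The proof has two parts. We first obtain a joint limit for the likelihood and the forecasts. Each frequency leaves a nonlinear functional of a Gaussian field, and this one field drives both the estimation error and its effect on the forecast. We then evaluate the second moment of the functional by comparing it with the growth of Shannon information about the frequency.

Several ingredients come from earlier work. The link between prediction loss and information goes back to Rissanen (1984) and Clarke & Barron (1990), and Watanabe (2009) uses it for non-regular models. It controls cumulative loss; our limit theorem turns it into a statement about a single forecast. The closest precedent for the constant is the $2\sigma^2/n$ paid by least squares in a random walk (Wei, 1987; Ing, 2001). Our handling of posterior tails follows Ibragimov & Has'minskii (1981). The limiting function spaces are the homogeneous de Branges spaces, for which Eichinger et al. (2024) prove general convergence theorems for reproducing kernels. We also need the predictors themselves, and give a direct argument.

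Section 2 has illustrations and Section 3 states the results. They are proved in Sections 4 and 5. Section 6 offers concluding remarks, and the analytic estimates are collected in the Appendix.

## 2. THREE SPECTRA WITH AN UNKNOWN FREQUENCY

Write $B$ for the backshift operator, and measure excess one-step error in units of $\sigma^2/n$.

*A persistent cycle.* In the model of Gray et al. (1989), $(1-2B\cos\lambda+B^2)^dY_t$ is a causal and invertible ARMA$(p_1,p_2)$ process, with $0<d<1/2$. Near a point where the ARMA part is identified, the optimal excess error is $p_1+p_2+3$. The memory parameter accounts for one unit and the cycle length for two, however weak or strong the memory is.

*A band of unknown width.* Suppose the spectrum takes one unknown value on $[0,\lambda)$ and a different one on $(\lambda,\pi]$. The optimal excess error is $3$: one unit for the ratio of the levels and two for the band edge.

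*A notch.* Let $Y_t=\sigma(\varepsilon_t-2\cos\lambda\,\varepsilon_{t-1}+\varepsilon_{t-2})$. Learning $\lambda$ costs $2$. Using a nominal value which is wrong by $\tau/n$ costs $2\tau^2/3$. The nominal value is therefore better precisely when $|\tau|<\sqrt3$.

## 3. THE FIC FOR TIME SERIES WITH SINGULAR SPECTRA

**3.1. Background and conditions.** Let the $\varepsilon_t$ be independent standard normal variables and let $Y_t=\sum_{l\ge0}a_l\varepsilon_{t-l}$, where
$$
D(z)=\sum_{l\ge0}a_lz^l=\sigma G(z)\prod_{j=1}^r(1-e^{-i\lambda_j}z)^{-\kappa_j}(1-e^{i\lambda_j}z)^{-\bar\kappa_j},\qquad \kappa_j=d_j+i\beta_j. \tag{3.1}
$$
Powers take principal values. Functions of $z=e^{i\omega}$ are also regarded as functions of $\omega$, and an integral without a differential is an average over the circle. Thus $f=|D|^2$ is $2\pi$ times the spectral density. Near $\lambda_j$ it behaves like a multiple of $w_{\kappa_j}(\omega-\lambda_j)$, where
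$$
w_\kappa(x)=|(-ix)^{-\kappa}|^2=|x|^{-2d}\exp(-\pi\beta\operatorname{sgn}x).
$$
Real $\kappa$ gives a pole or a zero, and imaginary $\kappa$ gives a jump. The two-level spectrum of Section 2 is the case $r=1$, $d_1=0$, $G=1$.

**Assumption 3.1.** The parameter $\vartheta=(\lambda,\eta)$ ranges over a compact box $\Theta$ with nonempty interior; $\eta$ may be absent. The $\lambda_j$ range over disjoint closed subintervals of $(0,\pi)$. The quantities $\sigma>0$ and $\kappa_j$ are smooth functions of $\eta$, with $d_j<1/2$ and $\kappa_j\neq0$. The function $\log G$ is smooth in $(z,\eta)$, is analytic in $z$ on a fixed disc of radius greater than one, has real coefficients, and vanishes at $z=0$. Different $\vartheta$ give different $f$. With $\psi=\nabla_\eta\log f$, the matrix $J=\frac12\int\psi\psi^\top$ is positive definite on $\Theta$.

As in Hermansen & Hjort (2015), the data are indexed as $Y_{-n},\dots,Y_{-1}$. Fix $k$ and a measurable real function $g$ of at most polynomial growth. The focus is
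$$
\mu_n(\vartheta)=\mathrm E_\vartheta\{g(Y_0,\dots,Y_{k-1})\mid Y_{-n},\dots,Y_{-1}\}.
$$
This covers multi-step predictions and threshold probabilities.

Let $\mathcal H=(\varepsilon_t)_{t<0}$. Given $\mathcal H$, the vector $(Y_0,\dots,Y_{k-1})$ is normal, with mean $m$ and covariance $\Sigma$, say. Write $\tilde g(m,\Sigma)$ for the mean of $g$ under that law. For $0\le t<k$ put
$$
q_t=\sum_{l=0}^t a_{t-l}z^{-l},\qquad \dot m_t=\sum_{l\ge1}\Big(\int\psi q_tz^{-l}\Big)\varepsilon_{-l}.
$$
These are the transfer function of the prediction error and the $\eta$-gradient of the infinite-past predictor. Define
$$
\nabla\mu(\mathcal H)=\sum_t\frac{\partial\tilde g}{\partial m_t}\dot m_t+\sum_{t\le t'}\frac{\partial\tilde g}{\partial\Sigma_{tt'}}\nabla_\eta\Sigma_{tt'},\qquad
Q(\omega,\mathcal H)=\sum_t\frac{\partial\tilde g}{\partial m_t}q_t(\omega).
$$
Gaussian integration by parts gives the alternative form $Q(\omega,\mathcal H)=\sum_{t=0}^{k-1}\mathrm E(g\,\varepsilon_t\mid\mathcal H)e^{-it\omega}$.

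**3.2. The limit experiment and the risk formula.** For $\varphi\in C_c^\infty(0,1)$ write $\hat\varphi(x)=\int\varphi(t)e^{itx}dt$. Let $\mathcal B_\kappa$ be the closure of these functions in $L^2(w_\kappa\,dx/2\pi)$. Under $P_u$, let $X(\hat\varphi)$ be a centred, circularly symmetric complex Gaussian field, linear in $\varphi$, with
$$
\mathrm E_u|X(\hat\varphi)|^2=\frac1{2\pi}\int|\hat\varphi(x)|^2w_\kappa(x-u)\,dx.
$$
This is a fractional noise on $(0,1)$, modulated at frequency $u$. Put
$$
\Phi_\kappa(x)=\frac{\Gamma(1-\bar\kappa)}{\Gamma(1-2d)}\,{}_1F_1(-\kappa;1-2d;ix),
$$
and define, under $P_0$,
$$
\ell_\kappa(u)=\log\frac{dP_u}{dP_0},\qquad \zeta_\kappa(u)=X\big(\Phi_\kappa-\Phi_\kappa(\cdot-u)\big),\qquad
\hat\zeta_\kappa=\frac{\int\zeta_\kappa(u)e^{\ell_\kappa(u)}du}{\int e^{\ell_\kappa(u)}du}.
$$
Section 4 shows that these objects exist. Finally, let
$$
b_\kappa(\tau)=\mathrm E_0|\zeta_\kappa(-\tau)|^2=\frac1{2\pi}\int|\Phi_\kappa(x)-\Phi_\kappa(x+\tau)|^2w_\kappa(x)\,dx.
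$$

Fix an interior null point $\vartheta_0=(\lambda_0,\eta_0)$. The candidate model $(S,T)$ leaves free the coordinates of $\eta$ in $S$ and the frequencies in $T$, and fixes the others at their null values. Let $\hat\mu_{S,T}$ be the posterior mean of $\mu_n$, computed from the exact likelihood and any continuous positive prior density on this section of $\Theta$. Let $\pi_S$ select the coordinates in $S$, and put $J^S=\pi_S^\top(\pi_SJ\pi_S^\top)^{-1}\pi_S$, with $J^\emptyset=0$.

**Theorem 3.2.** *Under Assumption 3.1, let the true parameter be $\vartheta_n=(\lambda_0+\tau/n,\ \eta_0+\delta/\sqrt n)$. Then $\sqrt n\{\hat\mu_{S,T}-\mu_n(\vartheta_n)\}$ converges in distribution, jointly with the innovations and with all moments, to*
$$
\Lambda=\nabla\mu^\top\{J^SZ-(I-J^SJ)\delta\}+\sum_{j\in T}2\operatorname{Re}(Q_j\hat\zeta_{\kappa_j})+\sum_{j\notin T}2\operatorname{Re}\{Q_j\zeta_{\kappa_j}(-\tau_j)\}. \tag{3.2}
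$$
*Here all quantities are evaluated at $\vartheta_0$, $Q_j=Q(\lambda_j,\mathcal H)$ and $Z\sim N(0,J)$. Each frequency has its own field $X_j$, and $\mathcal H,Z,X_1,\dots,X_r$ are independent. Moreover,*
$$
\mathrm E(\Lambda^2\mid\mathcal H)=\nabla\mu^\top J^S\nabla\mu+\{\nabla\mu^\top(I-J^SJ)\delta\}^2+2\sum_{j\in T}|Q_j|^2+2\sum_{j\notin T}b_{\kappa_j}(\tau_j)|Q_j|^2. \tag{3.3}
$$
*For the wide model, in which everything is free, the conclusions hold along every sequence $\vartheta_n\to\vartheta_0$.*

The first two terms of (3.3) have the form of the conditional risk (6.5) of Hermansen & Hjort (2015). The other two are new. The formula separates the choice of $T$ from the choice of $S$. Whenever $Q_j\ne0$, frequency $j$ is worth estimating exactly when $b_{\kappa_j}(\tau_j)>1$, whatever the focus.

Write $\mathcal R(\vartheta)$ for the quantity (1.1).

**Theorem 3.3.** *Under Assumption 3.1, let $\Theta_0$ be a closed box of positive volume in the interior of $\Theta$. Then $\mathcal R$ is continuous on $\Theta_0$, and $n\mathrm E_\vartheta\{\hat\mu_{\rm wide}-\mu_n(\vartheta)\}^2\to\mathcal R(\vartheta)$ uniformly there. Every sequence of estimators $\check\mu_n$ satisfies*
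$$
\liminf_{n\to\infty}\int_{\Theta_0}n\mathrm E_\vartheta\{\check\mu_n-\mu_n(\vartheta)\}^2d\vartheta\ \ge\ \int_{\Theta_0}\mathcal R(\vartheta)\,d\vartheta. \tag{3.4}
$$
*In particular, $n$ times the minimax risk over $\Theta_0$ tends to $\max_{\Theta_0}\mathcal R$.*

**Corollary 3.4.** *Suppose also that $\eta=(\sigma,\eta_1,\dots,\eta_p)$, with $G$ and the $\kappa_j$ free of $\sigma$. Let $\sigma_n^2=\operatorname{Var}_\vartheta(Y_0\mid Y_{-n},\dots,Y_{-1})$. With the infimum taken over all functions of the data,*
$$
\lim_{n\to\infty}\ \inf_{\check Y}\ \sup_{\vartheta\in\Theta_0}\ \frac{n\{\mathrm E_\vartheta(Y_0-\check Y)^2-\sigma_n^2\}}{\sigma^2}=p+2r.
$$

For $h$-step prediction, (1.1) charges $2|\sum_{l<h}a_le^{il\lambda_j}|^2/n$ for frequency $j$. For the notch of Section 2 we have $\kappa=-1$ and $\Phi_{-1}(x)=\int_0^1(1-t)e^{itx}dt$. Plancherel's formula then gives
$$
b_{-1}(\tau)=\int_0^1\Big|\frac{d}{dt}\{(1-t)(1-e^{i\tau t})\}\Big|^2dt=\frac{\tau^2}3.
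$$

## 4. THE JOINT LIMIT OF LIKELIHOODS AND FORECASTS

Unmarked quantities now refer to the true parameter $\vartheta$. A subscript $s=(u,v)$ refers to $(\lambda+u/n,\eta+v/\sqrt n)\in\Theta$, and $\ell_n(s)$ is the log-likelihood ratio against the truth. Constants $c,C>0$ do not depend on $n$ or $\vartheta$. Distances between frequencies are measured on the circle. Let $\rho(\omega)$ be the distance to $\{\pm\lambda_1,\dots,\pm\lambda_r\}$, and put
$$
\tilde f(\omega)=\prod_j(n^{-1}+|\omega-\lambda_j|)^{-2d_j}(n^{-1}+|\omega+\lambda_j|)^{-2d_j}.
$$
Fix $\alpha\in(0,1)$ with $\alpha\le1-2d_j$ throughout $\Theta$. For $\chi\in C_c^\infty(\mathbb R)$ write $\chi_n(\omega)=\sum_t\chi(t/n)e^{it\omega}$. Poisson summation gives, for every $N$,
$$
|\chi_n(\omega)|\le C_Nn(1+n|\omega|)^{-N},\qquad n^{-1}\chi_n(x/n)\to\hat\chi(x). \tag{4.1}
$$

**4.1. Operators and uniform bounds.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$. The map $Y(F)=\sum_l(\int FDz^{-l})\varepsilon_{-l}$ is a linear isometry with $Y(z^t)=Y_{-t}$. It satisfies $\overline{Y(F)}=Y(F^*)$, where $F^*(\omega)=\overline{F(-\omega)}$.

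Let $\Pi$ be the projection on $V_n=\operatorname{span}(z,\dots,z^n)$, and put $R_t=(I-\Pi)z^{-t}$. Then $Y(R_t)$ is the error in predicting $Y_t$ from the data. For real integrable $h$, define an operator $A[h]$ on $V_n$ and vectors $U_t[h]\in V_n$ by
$$
\langle A[h]P,P'\rangle=\int hP\overline{P'},\qquad \langle U_t[h],P\rangle=\sqrt n\int hR_t\overline P.
$$
Put $A_s=A[f_s-f]$, so that $I+A_s$ is the covariance under $s$ of the whitened data.

For a self-adjoint $B$ commuting with $*$, let $W(B)=\sum_i\{Y(Be_i)\overline{Y(e_i)}-\langle Be_i,e_i\rangle\}$, where $(e_i)$ is any orthonormal basis of $V_n$. This centred quadratic form has variance $2\|B\|_{\rm HS}^2$. The Gaussian density gives
$$
2\ell_n(s)=W\big(A_s(I+A_s)^{-1}\big)+\operatorname{tr}\{A_s(I+A_s)^{-1}-\log(I+A_s)\}. \tag{4.2}
$$
The predictor of $Y_t$ computed under $s$ exceeds the true one by $Y(\Delta_{t,s})/\sqrt n$. By the normal equations,
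$$
\Delta_{t,s}=\sqrt n(R_t-R_{t,s})=(I+A_s)^{-1}U_t[f_s-f]. \tag{4.3}
$$

Suppose that $I+A$ and $I+A'$ are both at least $I/L$, where $L\ge1$. The right sides of (4.2) formed from $A$ and $A'$ then differ, in $L^N$ norm, by at most
$$
C_NL^2(1+\|A\|_{\rm HS}+\|A'\|_{\rm HS})\|A-A'\|_{\rm HS}. \tag{4.4}
$$
For the first term use the resolvent identity and the equivalence of moments of Gaussian quadratic forms. For the trace, note that $x/(1+x)-\log(1+x)$ has derivative $-x/(1+x)^2$.

We call a family of random variables *moment-bounded* if each absolute moment is bounded uniformly in $\vartheta$ and large $n$.

**Proposition 4.1.** *The processes $\ell_n(s)$ and $Y(\Delta_{t,s})$ are tight in the uniform norm on compact sets. There are moment-bounded $\Xi_n$ and $L_n$ such that*
$$
|Y(\Delta_{t,s})|\le\Xi_n(1+|s|)^C\ \text{ for all }s,\qquad \ell_n(s)\le-c|s|\ \text{ for }|s|\ge L_n.
$$
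*For a candidate model within bounded local distance of the truth, all posterior moments of $|s|$ are moment-bounded. So is the positive part of $-\log\int e^{\ell_n(s)}ds$, where the integral runs over the model's free coordinates.*

*Proof.* By Lemma 7.1, $\|(I+A_s)^{-1}\|\le C(1+|s|)^C$. By Lemma 7.3, (4.3) and (4.4), the increments of both processes therefore have $L^N$ norms at most $C_N(1+|s|+|s'|)^C|s-s'|^\alpha$. Apply the Kolmogorov–Chentsov inequality on unit cubes and sum with polynomial weights. This gives a moment-bounded $\Xi_n$ such that the increments are at most $\Xi_n(1+|s|)^C|s-s'|^{\alpha/2}$ for $|s-s'|\le1$. Tightness and the first bound follow.

For a large integer $x$, cover the shell $x\le|s|\le x+1$ by a net with polynomially many points, so fine that $\ell_n$ is within one of its value at a net point whenever $\Xi_n\le x$. Apply Markov's inequality and Lemma 7.4 at the net points. For small enough $c$, the probability that $\ell_n(s)>-c|s|$ somewhere in the shell is then $O(x^{-N})$ for every $N$. Summing over shells gives $L_n$.

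The candidate model contains a unit cube $\mathcal C$ of its own dimension at bounded distance from zero. By Jensen's inequality, $-\log\int e^{\ell_n}ds\le\int_{\mathcal C}|\ell_n|\,ds$, which is moment-bounded. For $x\ge L_n$, the posterior probability of $|s|>x$ is thus at most $C\exp(\int_{\mathcal C}|\ell_n|\,ds-cx)$. This bounds the posterior moments. $\square$

**4.2. Magnifying a singularity.** From here on the true parameter is any sequence $\vartheta_n\to\vartheta_0$. Fix $j$ and drop it from the notation. Let $c_n$ be $n^\kappa$ times the value of $D(z)(1-e^{-i\lambda}z)^\kappa$ at $e^{i\lambda}$. Then $|c_n|^2\asymp\tilde f(\lambda)$, and $c_{n,s}/c_n\to1$ for fixed $s$. By (3.1),
$$
D(\lambda+x/n)/c_n\to(-ix)^{-\kappa},\qquad f_s(\lambda+x/n)/|c_n|^2\to w_\kappa(x-u), \tag{4.5}
$$
almost everywhere, and in the second case also locally in $L^1$. Define
$$
F^\sharp(x)=n^{-1/2}c_nF(\lambda+x/n),\qquad \varphi^\flat(\omega)=n^{-1/2}c_n^{-1}\varphi_n(\omega-\lambda).
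$$
For $\varphi\in C_c^\infty(0,1)$ we have $\varphi^\flat\in V_n$ and $(\varphi^\flat)^\sharp\to\hat\varphi$. By (4.1) and (7.2), $\|\varphi^\flat\|$ is bounded and the mass of $|\varphi^\flat|^2f$ concentrates at $\lambda$.

Call a sequence $P_n\in\operatorname{span}(z^{-k},\dots,z^n)$ *admissible* if $|P_n|^2\tilde f\le Cn$. Bounded sequences in $V_n$ are admissible by Lemma 7.1, and $\sqrt nR_{t,s}$ is admissible by Lemmas 7.1 and 7.2. Call a function on the line *band-limited* if it is the Fourier transform of a distribution supported in $[0,1]$.

**Lemma 4.2.** (a) *An admissible sequence has a subsequence along which $P_n^\sharp$ converges locally uniformly to a band-limited $F$. Along it, for all $\varphi$ and $s$,*
$$
\int P_n\overline{\varphi^\flat}f_s\to\frac1{2\pi}\int F(x)\overline{\hat\varphi(x)}\,w_\kappa(x-u)\,dx.
$$
(b) *A band-limited function in $L^2(w_\kappa)$ belongs to $\mathcal B_\kappa$.*

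(c) *We have $(\sqrt nR_{t,s})^\sharp\to q_t(\lambda)\Phi_\kappa(\cdot-u)$ locally uniformly, and $\Phi_\kappa-\Phi_\kappa(\cdot-u)\in\mathcal B_\kappa$.*

*Proof.* (a) Admissibility gives $|P_n^\sharp(x)|\le C(1+|x|)^C$, and the spectrum of $P_n^\sharp$ lies in $[-k/n,1]$. Convolution with a fixed Schwartz function therefore reproduces $P_n^\sharp$, so the derivatives obey the same bound. The Arzelà–Ascoli theorem gives $F$. The integral on the left equals
$$
\frac1{2\pi}\int_{|x|\le\pi n}P_n^\sharp\,\overline{(\varphi^\flat)^\sharp}\ \frac{f_s(\lambda+x/n)}{|c_n|^2}\,dx.
$$
Its tails are uniformly small by (4.1) and (7.2), so (4.5) applies.

(b) Take $\chi\in C_c^\infty(0,1)$ with integral one. Then $F((1-\epsilon)x)\hat\chi(\epsilon x)$ is of the form $\hat\varphi$. It tends to $F$ in $L^2(w_\kappa)$ as $\epsilon\downarrow0$, since dilations act continuously on this space.

(c) We first record the properties of $\Phi_\kappa$. Let $\mathsf U$ be Tricomi's function. The connection formula 13.2.41 of Olver et al. (2010) gives, for real $x\ne0$,
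$$
\Phi_\kappa w_\kappa=(ix)^{-2d}\mathsf U(-\kappa,1-2d,ix)-\frac{\Gamma(1-\bar\kappa)}{\Gamma(-\kappa)}e^{ix}(-ix)^{-2d}\mathsf U(1-\bar\kappa,1-2d,-ix).
$$
In the right half-plane $\mathsf U(a,b,y)$ is analytic and equals $y^{-a}\{1+O(1/|y|)\}$ at infinity. The singularities of the two terms at zero are integrable. Integrate against $\overline{\hat\varphi}$, closing the contour below for the first term and above for the second. We obtain
$$
\int\Phi_\kappa\overline{\hat\varphi}\,w_\kappa\,dx=0,\qquad \Phi_\kappa(x)=(-ix)^\kappa+O(|x|^{d-1})\ \text{ as }|x|\to\infty. \tag{4.6}
$$
The entire function $\Phi_\kappa$ is bounded by $C(1+|x|)^C\max(1,|e^{ix}|)$, by formula 13.7.2 of the same source. It is therefore band-limited, by the Paley–Wiener–Schwartz theorem. The last claim of (c) now follows from (b).

Let $F$ be a subsequential limit of $(\sqrt nR_t)^\sharp$. Since $R_t\perp V_n$, part (a) gives $\int F\overline{\hat\varphi}\,w_\kappa\,dx=0$. By Lemma 7.2, (4.5) and Fatou's lemma, $F-q_t(\lambda)(-ix)^\kappa\in L^2(w_\kappa)$. By (4.6) and (b), the function $F-q_t(\lambda)\Phi_\kappa$ both belongs to $\mathcal B_\kappa$ and is orthogonal to it. Hence it vanishes. This settles $s=0$. For general $s$, apply this case to the shifted parameter sequence. $\square$

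**4.3. Separating the frequencies from the regular parameters.**

**Proposition 4.3.** *Jointly with the innovations, and in the uniform norm on compact sets of $s$,*
$$
\ell_n(s)\to_d v^\top Z-\tfrac12v^\top Jv+\sum_j\ell_{\kappa_j}(u_j),\qquad
Y(\Delta_{t,s})\to_d v^\top\dot m_t+\sum_j2\operatorname{Re}\{q_t(\lambda_j)\zeta_{\kappa_j}(u_j)\}.
$$
*The innovations, $Z$ and the fields $X_1,\dots,X_r$ are independent.*

*Proof.* By Proposition 4.1, finite-dimensional convergence suffices. Choose $\varphi_{j,l}$ so that $(\hat\varphi_{j,l})_{l\ge1}$ is an orthonormal basis of $\mathcal B_{\kappa_j}$. Let $\Pi_M$ be the projection on the span of the $\varphi_{j,l}^\flat$ and $(\varphi_{j,l}^\flat)^*$ with $j\le r$ and $l\le M$. These vectors are asymptotically orthonormal, by Lemma 4.2(a) and (4.1).

*Step 1: finitely many directions suffice near the singularities.* For fixed $K$ put
$$
\epsilon_M=\limsup_n\ \sup\{|P(\omega)|^2\tilde f(\omega)/n:\ n\rho(\omega)\le K,\ P\in V_n,\ \Pi_MP=0,\ \|P\|\le1\}.
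$$
We claim that $\epsilon_M\to0$. Otherwise a diagonal sequence with $M,n\to\infty$ would have a nonzero magnified limit $F$ at some $\lambda_j$, after applying $*$ if needed. By Fatou's lemma and Lemma 4.2(b), $F\in\mathcal B_{\kappa_j}$. By Lemma 4.2(a), $F$ is orthogonal to every $\hat\varphi_{j,l}$, a contradiction.

Let $k_\omega\in V_n$ represent evaluation at $\omega$, and put $h=(f_s-f)1\{n\rho\le K\}$. Then
$$
A[h]=\int h\,k_\omega\otimes k_\omega,\qquad U_t[h]=\sqrt n\int hR_tk_\omega.
$$
Here $\|k_\omega\|^2\le Cn/\tilde f$ and $|R_t|^2\le C/\tilde f$, while $n\int|h|/\tilde f$ is bounded. On the support of $h$ we have $\|(I-\Pi_M)k_\omega\|^2\le\{\epsilon_M+o(1)\}n/\tilde f$. Hence
$$
\limsup_n\big\{\|A[h]-\Pi_MA[h]\Pi_M\|_{\rm HS}+\|(I-\Pi_M)U_t[h]\|\big\}\le C_{K,s}\,\epsilon_M^{1/2}. \tag{4.7}
$$

*Step 2: the regular part.* Put $B_v=A[v^\top\psi f/\sqrt n]$, and note that $U_t[v^\top\psi f/\sqrt n]=\Pi(v^\top\psi R_t)$. We claim that
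$$
\|B_v\|_{\rm op}\to0,\qquad\|B_v\|_{\rm HS}^2\to2v^\top Jv,\qquad Y(\Pi(v^\top\psi R_t))\to v^\top\dot m_t\ \text{ in }L^2. \tag{4.8}
$$
Replace $v^\top\psi$ by a fixed cosine polynomial $\psi^\circ$. By Lemma 7.3(a), splitting at $n\rho=1$, the limiting error is at most a constant times the $L^2$ distance from $\psi^\circ$ to $v^\top\psi$ at $\vartheta_0$. It is thus enough to treat $\psi^\circ$, for which the operator norm is $O(n^{-1/2})$.

Let $\Pi^0$ be the projection on the orthonormal vectors $z^l/D$, $1\le l\le n$. Lemma 7.2(a) gives $\|(I-\Pi)(z^l/D)\|^2\le C/(n-l+1)$. As both projections have rank $n$,
$$
\|\Pi-\Pi^0\|_{\rm HS}^2=2\sum_{l=1}^n\|(I-\Pi)(z^l/D)\|^2=O(\log n).
$$
The operator $\Pi^0\psi^\circ\Pi^0$ is a banded Toeplitz matrix, with squared Hilbert–Schmidt norm $n\int(\psi^\circ)^2+O(1)$. This proves the second claim. The same estimate shows that, in unweighted $L^2$, the projection on $DV_n$ converges strongly to the projection on the positive powers of $z$. Since $R_tD\to q_t$, the third claim follows.

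By (4.8) and diagonalisation, $W(B_v)/2\to_d v^\top Z$. Removing a fixed number of directions changes $B_v$ by $o(1)$ in Hilbert–Schmidt norm. Hence $Z$ is independent of the limit of any finite family of Gaussian linear forms. Also $\varphi_{j,l}^\flat D\to0$ weakly. So the $Y(\varphi_{j,l}^\flat)$ converge to independent standard complex normals $X_j(\hat\varphi_{j,l})$ that are independent of the innovations, and $\Pi_M\Pi(v^\top\psi R_t)\to0$.

*Step 3: assembling the parts.* Write $\approx$ when the Hilbert–Schmidt or vector norm of the difference tends to zero as first $n\to\infty$ and then $M\to\infty$. Combine (4.7), Step 2 and Lemma 7.3(c), and let $K\to\infty$. We find
$$
A_s\approx\Pi_MA_s\Pi_M+(I-\Pi_M)B_v(I-\Pi_M),\qquad (I-\Pi_M)U_t[f_s-f]\approx\Pi(v^\top\psi R_t). \tag{4.9}
$$
By (4.4), we may use this block diagonal operator in (4.2). The second block contributes $v^\top Z-\frac12v^\top Jv$ to the limit of $\ell_n(s)$.

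The first block contributes the log-likelihood ratio of the variables $Y(\varphi_{j,l}^\flat)$, $l\le M$. By Lemma 4.2(a), their covariances under $s$ converge to those of the $X_j(\hat\varphi_{j,l})$ under $\prod_jP_{u_j}$. Lemmas 7.1 and 7.3 show, uniformly in $M$, that the limiting covariance matrices are bounded below and are at bounded Hilbert–Schmidt distance from the identity. By the Feldman–Hájek criterion, $P_{u_j}$ is therefore equivalent to $P_0$. Martingale convergence as $M\to\infty$ yields $\sum_j\ell_{\kappa_j}(u_j)$.

Finally, (4.3) and (4.9) give $\Delta_{t,s}\approx\Pi_M\Delta_{t,s}+\Pi(v^\top\psi R_t)$. By Lemma 4.2, $\langle\Delta_{t,s},\varphi_{j,l}^\flat\rangle$ converges to the $l$th coordinate of $q_t(\lambda_j)\{\Phi_{\kappa_j}-\Phi_{\kappa_j}(\cdot-u_j)\}$. The starred vectors contribute the complex conjugates. Together with (4.8), this gives the second limit. $\square$

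**Proof of (3.2).** Let $m_n(s)$ and $\Sigma_n(s)$ be the conditional mean and covariance of the future values given the data, computed under $s$. The function $R_t-q_t/D$ involves only past innovations. By Lemma 7.2, $\Sigma_n(s)$ therefore differs from $\Sigma_s$ by $O(1/n)$, uniformly in $s$. The matrix $\Sigma$ is smooth in $\vartheta$ and positive definite on $\Theta$. Also $m_n(0)\to m$ in $L^2$, and the derivatives of $\tilde g$ grow at most polynomially in $m$.

Put $M_n(s)=\sqrt n\{\tilde g(m_n(s),\Sigma_n(s))-\tilde g(m_n(0),\Sigma_n(0))\}$. Taylor expansion and Proposition 4.3 give
$$
M_n(s)\to_d v^\top\nabla\mu+\sum_j2\operatorname{Re}\{Q_j\zeta_{\kappa_j}(u_j)\},
$$
jointly with $\ell_n$. By Proposition 4.1, $\sup_s|M_n(s)|/(1+|s|)^C$ is moment-bounded for some $C$.

The scaled estimation error is the posterior mean of $M_n(s)$. By Proposition 4.1 it is moment-bounded, and restricting the posterior to a large compact set changes it arbitrarily little. The limit processes inherit the same tail bounds. We may therefore pass to the limit, in which the prior is flat.

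The candidate model has $u_j=-\tau_j$ for $j\notin T$ and $v_i=-\delta_i$ for $i\notin S$. On this section the limiting likelihood factorises. The posterior mean of $v$ is $J^S(Z+J\delta)-\delta$, and that of $\zeta_{\kappa_j}(u_j)$ is $\hat\zeta_{\kappa_j}$ for $j\in T$. This is (3.2). For the wide model the argument used only $\vartheta_n\to\vartheta_0$. $\square$

## 5. THE COST OF ONE FREQUENCY

Multiplying $X$ by $e^{i\theta}$ preserves its law and the process $\ell_\kappa$, and multiplies $\zeta_\kappa$ by $e^{i\theta}$. Thus $\hat\zeta_\kappa$ and $\zeta_\kappa(u)$ are circularly symmetric. In particular, for any complex number $q$,
$$
\mathrm E\hat\zeta_\kappa=0,\qquad \mathrm E\{2\operatorname{Re}(q\hat\zeta_\kappa)\}^2=2|q|^2\,\mathrm E|\hat\zeta_\kappa|^2. \tag{5.1}
$$
It remains to find the last expectation.

**Proposition 5.1.** *For every $\kappa\ne0$ with $\operatorname{Re}\kappa<1/2$, we have $\mathrm E|\hat\zeta_\kappa|^2=1$.*

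*Proof.* Write $\gamma=\mathrm E|\hat\zeta_\kappa|^2$. Since it depends only on $\kappa$, we may compute it in the model with $r=1$, $\sigma=1$ and $G=1$, where only $\lambda$ is unknown. Give $\lambda$ the uniform prior on an interval $\Theta$. All expectations below are under the joint law. Let $I_n$ be the mutual information between $\lambda$ and $n$ consecutive observations.

*The total information.* By Proposition 4.1,
$$
I_n=\log(n|\Theta|)-\mathrm E\log\int e^{\ell_n(u)}du\le\log n+C.
$$
The same proposition bounds the mean posterior variance of $\lambda$ by $C/n^2$. The normal law maximises entropy at given variance, so $I_n\ge\log n-C$. Hence
$$
I_n=\log n+O(1). \tag{5.2}
$$

*The information in one more observation.* By stationarity and the chain rule, $I_{n+1}-I_n$ is the conditional mutual information between $\lambda$ and $Y_0$ given the data. Take $g=Y_0$, let $\hat\mu$ be the posterior mean, and put $e=\mu_n(\lambda)-\hat\mu$. Then
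$$
V:=Y_0-\hat\mu=e+\sigma_n\xi,
$$
where $\xi$ is standard normal and independent of $\lambda$ and the data. By Lemma 7.2, $\sigma_n=1+O(1/n)$ uniformly. Proposition 4.1 gives $\mathrm E|e|^3=O(n^{-3/2})$. By (3.2), (5.1) and dominated convergence, $n\mathrm Ee^2\to2\gamma$.

We now use the low signal-to-noise relation between information and squared error; compare Guo et al. (2005). Mutual information is at most the mean Kullback–Leibler divergence to any fixed law. Taking that law to be $N(0,1)$ gives
$$
I_{n+1}-I_n\le\tfrac12\mathrm E(e^2+\sigma_n^2-1-\log\sigma_n^2)=\tfrac12\mathrm Ee^2+O(n^{-2}).
$$

For the reverse bound, let $\chi$ be odd and bounded, with two bounded derivatives. Let $e_1$ be $e$ truncated to $[-1,1]$, and let $e_1'$ be a copy of $e_1$ that is conditionally independent of $V$ given the data. The variational inequality $\mathrm{KL}(P\|P')\ge \mathrm E_Ph-\mathrm E_{P'}\{\exp(h)-1\}$ gives
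$$
I_{n+1}-I_n\ge\mathrm E\{e_1\chi(V)\}-\mathrm E[\exp\{e_1'\chi(V)\}-1].
$$
Since $\chi$ is odd, the first term is $\mathrm Ee^2\,\mathrm E\chi'(\xi)+O(n^{-3/2})$. Since $\mathrm E(e\mid\text{data})=0$, we have $|\mathrm E(e_1'\mid\text{data})|\le\mathrm E(|e|^3\mid\text{data})$. The second term is therefore $\frac12\mathrm Ee^2\,\mathrm E\chi(\xi)^2+O(n^{-3/2})$. Hence
$$
\liminf_n n(I_{n+1}-I_n)\ge2\gamma\{\mathrm E\chi'(\xi)-\tfrac12\mathrm E\chi(\xi)^2\}.
$$
Letting $\chi$ run through smooth truncations of the identity makes the right side tend to $\gamma$.

Thus $n(I_{n+1}-I_n)\to\gamma$. Summation gives $I_n/\log n\to\gamma$, and (5.2) forces $\gamma=1$. $\square$

**Proof of (3.3).** Given $\mathcal H$, the terms of (3.2) are independent, and the frequency terms are centred. Apply (5.1), its analogue for $\zeta_\kappa(-\tau)$, and Proposition 5.1. This completes the proof of Theorem 3.2. $\square$

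**Proof of Theorem 3.3.** By Theorem 3.2, the scaled risk of $\hat\mu_{\rm wide}$ at $\vartheta_n$ tends to $\mathcal R(\vartheta)$ whenever $\vartheta_n$ tends to an interior point $\vartheta$. This implies continuity of $\mathcal R$ and uniform convergence on $\Theta_0$.

Now take $\Theta_0$ as the parameter space, with the uniform prior. For each $n$ its posterior mean minimises the integral in (3.4). By Theorem 3.2, the scaled risk of this posterior mean tends to $\mathcal R$ at every interior point of $\Theta_0$. Fatou's lemma gives (3.4). Applying (3.4) to small boxes near a maximiser of $\mathcal R$ gives the minimax statement. $\square$

**Proof of Corollary 3.4.** For $g=Y_0$ we have $\mathrm E(Y_0-\check Y)^2-\sigma_n^2=\mathrm E(\check Y-\mu_n)^2$, $Q=\sigma$ and $\nabla\mu=\dot m_0$. The $\sigma$-component of $\psi$ is constant. The other components have mean zero, because $\int\log f=2\log\sigma$. So $J$ is block diagonal, and the $\sigma$-component of $\dot m_0$ vanishes. By Parseval's formula, the other components of $\dot m_0$ have covariance $\sigma^2$ times the $p\times p$ block of $J$. Hence $\mathcal R=(p+2r)\sigma^2$. Uniform convergence gives the upper bound, and (3.4) gives the lower one. $\square$

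## 6. CONCLUDING REMARKS

**A. Plug-in and Whittle forecasts.** The lower bound applies to forecasts based on maximum likelihood or Whittle estimates. A risk formula without the frequency terms thus understates their average risk on any box where these terms are positive. We prove attainment only for posterior means from the exact likelihood, and do not determine the risks of the plug-in methods.

**B. Estimating the risk.** When all frequencies are estimated, (3.3) adds the common term $2\sum_j|Q_j|^2$ to the quantity that the cFIC estimates. This changes the reported precision and leaves the ranking of the sets $S$ intact. Comparing different sets $T$ from data also requires an estimate of $b_\kappa(\tau)$. We have not constructed an unbiased one.

**C. Boundary cases.** The number of singularities is known, and each $\kappa_j$ is bounded away from zero. Our limits are not claimed to be uniform as a singularity fades, as two frequencies merge, or as one approaches $0$ or $\pi$. Trends and non-Gaussian innovations are also outside the theorems.

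**D. Other rates.** Section 5 suggests that a parameter learned at rate $n^a$ should count as $2a$ ordinary parameters in one-step prediction. This is only a heuristic in general. It needs the scaled risk of a single forecast to converge, which is what Section 4 supplies here.

## 7. APPENDIX

Call a positive function $h$ *tempered* if $h(\omega)\le C(1+n|\omega-\omega'|)^Ch(\omega')$. The following facts are read off from (3.1), uniformly on $\Theta$. The function $\tilde f$ is tempered, and for each fixed $\epsilon>0$,
$$
f\asymp\tilde f\ \text{ where }n\rho\ge\epsilon,\qquad f\le C\tilde f\,(n\rho)^{\alpha-1}\ \text{ where }n\rho\le4. \tag{7.1}
$$
Summing over arcs of length $1/n$ gives, for large enough $N$,
$$
n\int(1+n|\omega-\omega'|)^{-N}f(\omega')\,d\omega'\le C\tilde f(\omega). \tag{7.2}
$$
Moreover,
$$
|\partial_\omega\log f|+|\nabla_\lambda\log f|\le C/\rho,\qquad|\nabla_\eta\log f|+|\nabla_\eta^2\log f|\le C(1+|\log\rho|). \tag{7.3}
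$$

The polynomial inequalities below are special cases of those for doubling weights in Mastroianni & Totik (2000). We include the short proof.

**Lemma 7.1.** *For trigonometric polynomials $P$ of degree at most $2n$,*
$$
\int|P|^2f\asymp\int|P|^2\tilde f,\qquad|P|^2\tilde f\le Cn\|P\|^2.
$$
*Both $\tilde f_s/\tilde f$ and $\tilde f/\tilde f_s$ are at most $C(1+|s|)^C$.*

*Proof.* If $\chi=1$ on $[-2,2]$, then $P=P*\chi_n$. The Cauchy–Schwarz inequality, (4.1) and temperedness give $|P|^2\tilde f\le Cn\int|P|^2\tilde f$. For small fixed $\epsilon$, the set $n\rho<\epsilon$ thus carries at most half of $\int|P|^2\tilde f$. By (7.1), its contribution to $\int|P|^2f$ is at most $C\int|P|^2\tilde f$. Elsewhere the two weights are comparable.

Moving $\lambda$ changes $\tilde f$ by a factor at most $(1+|u|)^C$. Moving $\eta$ changes it by a factor at most $Cn^{C|v|/\sqrt n}$. The latter is bounded if $|v|\le n^{1/4}$, and otherwise is at most a fixed power of $n$, hence of $|v|$. $\square$

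**Lemma 7.2.** (a) *There is a polynomial $P_n$ in $z$, of degree less than $n$ and with constant term $1/\sigma$, such that $\|P_n-1/D\|^2\le C/n$ and $|P_n|^2\tilde f\le C$.*

(b) *For $0\le t<k$, we have $\|R_t-q_t/D\|^2\le C/n$ and $|R_t|^2\tilde f\le C$.*

*Proof.* (a) Put $F(z)=1/D((1-1/n)z)$. Then $|F|^2\asymp1/\tilde f$. Integrating $D'/D$ along a radius shows that $|FD-1|\le C/(n\rho)$ where $n\rho\ge1$. Together with (7.1), this gives $\int|FD-1|^2\le C/n$.

Take $P_n=F*\chi_n$, with $\chi$ supported in $(-1,1)$ and $\chi(0)=1$. The derivative $\partial_\omega F$ is bounded by the tempered function $Cn\tilde f^{-1/2}/(1+n\rho)$. By (4.1),
$$
|P_n-F|\le C\tilde f^{-1/2}/(1+n\rho).
$$
Both bounds follow.

(b) We have $\sigma P_n-1\in V_n$ and $1/D\perp V_n$. Therefore
$$
R_0-\sigma/D=\sigma(I-\Pi)(P_n-1/D),\qquad R_0-\sigma P_n=-\sigma\Pi(P_n-1/D).
$$
The first identity gives the norm bound for $t=0$. The second gives the pointwise bound, by Lemma 7.1.

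Write $R^{(n)}$ for $R_0$ at sample size $n$. Orthogonalising $1,z^{-1},\dots,z^{-t}$ successively, starting from $V_n$, produces the vectors $z^{-l}R^{(n+l)}$. Hence $R_t=\sum_{l\le t}c_{t,l}z^{-l}R^{(n+l)}$. Since $\langle z^{-t},z^{-l}/D\rangle=a_{t-l}$, the case $t=0$ gives $c_{t,l}=a_{t-l}/\sigma+O(n^{-1/2})$. The general case follows. $\square$

Define the seminorm
$$
\mathcal N(h)=\inf_{h=h_1+h_2}\Big\{n\int|h_1|/\tilde f+\Big(n\int h_2^2/\tilde f^{\,2}\Big)^{1/2}\Big\}.
$$

**Lemma 7.3.** (a) $\|A[h]\|_{\rm HS}+\|U_t[h]\|\le C\mathcal N(h)$.

(b) $\mathcal N(f_s-f_{s'})\le C(1+|s|+|s'|)^C|s-s'|^\alpha$.

(c) *For fixed $s$ and $K\ge2|s|+1$,*
$$
\limsup_n\mathcal N\big((f_s-f)1\{n\rho>K\}-v^\top\psi f/\sqrt n\big)\le C_sK^{-1/2}.
$$

*Proof.* (a) For $h_1$ use $A[h_1]=\int h_1k_\omega\otimes k_\omega$ and $U_t[h_1]=\sqrt n\int h_1R_tk_\omega$, together with $\|k_\omega\|^2\le Cn/\tilde f$ and $|R_t|^2\le C/\tilde f$.

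For $h_2$ pass to the equivalent inner product of $L^2(\tilde f)$ on $V_n$. The operator becomes the compression of multiplication by $h_2/\tilde f$. An orthonormal basis satisfies $\sum_i|e_i|^2\tilde f\le Cn$, so the squared Hilbert–Schmidt norm is at most $Cn\int h_2^2/\tilde f^{\,2}$. The bound for $U_t[h_2]$ is the Cauchy–Schwarz inequality.

(b) Divide the segment from $s'$ to $s$ into equal pieces of length at most one, and change the base point by Lemma 7.1. It then suffices to prove $\mathcal N(f_s-f)\le C|s|^\alpha$ for $|s|\le1$, moving $\lambda$ and $\eta$ separately.

Let only $\lambda$ move. By (7.3), $|f_s-f|\le Cf|u|/(n\rho)$ where $n\rho\ge2|u|$. Place the region $n\rho\ge2$ in $h_2$, where it contributes $C|u|$. Place the rest in $h_1$. By (7.1), the region $2|u|\le n\rho\le2$ contributes at most $C|u|\int_{2|u|}^2x^{\alpha-2}dx\le C|u|^\alpha$. On $n\rho\le2|u|$, each of $f$ and $f_s$ contributes at most $C|u|^\alpha$.

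Let only $\eta$ move. Then $|f_s-f|\le C|v|n^{-1/2}(1+|\log\rho|)\int_0^1f_{xs}\,dx$. The same split at $n\rho=2$ gives the bound $C|v|$.

(c) Where $n\rho>K$, (7.3) gives
$$
f_s/f-1=v^\top\psi/\sqrt n+O\{1/(n\rho)+(\log n)^2/n\}.
$$
As part of $h_2$, the remainder contributes $C_sK^{-1/2}+o(1)$. Where $n\rho\le K$, the term $v^\top\psi f/\sqrt n$ contributes $O(n^{-1/2}\log n)$ as part of $h_1$. $\square$

**Lemma 7.4.** *We have $\mathrm E\exp\{\ell_n(s)/2\}\le C\exp(-c|s|)$.*

*Proof.* We may assume that $n$ is large. Give $V_n$ the inner product of $L^2(f+f_s)$, and let $B$ represent the form $\int|P|^2(f-f_s)$. The Gaussian affinity formula gives
$$
\mathrm E\exp\{\ell_n(s)/2\}=\det(I-B^2)^{1/4}\le\exp(-\|B\|_{\rm HS}^2/4).
$$

*Reduction to the spectra.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$ and put $P_y(\omega)=n^{-1}\varphi_n(\omega-y)$, so that $\int|P_y|^2\asymp1/n$. For $n\rho(y)\ge1$,
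$$
\int|P_y|^2f=f(y)\big[1+O\{1/(n\rho(y))\}\big]\int|P_y|^2.
$$
To see this, use (7.3) on $|\omega-y|\le\rho(y)/2$, and (4.1) with (7.2) elsewhere. The same holds for $f_s$ and $\rho_s$.

Let $\Omega$ be the set where both $n\rho$ and $n\rho_s$ exceed a large constant. Let $e_y$ be $P_y$ normalised, and put $h=(f-f_s)/(f+f_s)$. For $y\in\Omega$ and $P\in V_n$,
$$
\langle Be_y,e_y\rangle=h(y)+O\Big(\frac1{n\rho(y)}+\frac1{n\rho_s(y)}\Big),\qquad
|\langle P,e_y\rangle|^2\le C\int|P|^2(f+f_s)|P_y|,
$$
the latter by the Cauchy–Schwarz inequality and (7.2). Thus $\int_\Omega|\langle P,e_y\rangle|^2dy\le C\|P\|^2/n$. Apply this to the images under $B$ of an orthonormal basis, and sum. Since $|h|\le1$ and the complement of $\Omega$ has measure $O(1/n)$,
$$
\|B\|_{\rm HS}^2\ge cn\int_\Omega\langle Be_y,e_y\rangle^2dy\ge cn\int h^2-C.
$$

*Separation of the spectra.* The integral $\int h^2$ is comparable to the square of the metric
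$$
H(\vartheta,\vartheta')=\Big\{\int\min(1,|\log f_\vartheta-\log f_{\vartheta'}|^2)\Big\}^{1/2}.
$$
We show that $H^2\ge c(|\lambda-\lambda'|+|\eta-\eta'|^2)$. By compactness and identifiability, it suffices to consider sequences $\vartheta,\vartheta'$ with a common limit.

Let $\epsilon=\max_j|\lambda_j-\lambda_j'|$, attained along a subsequence at a fixed $j$ and with a fixed sign. Suppose that $H^2/\epsilon\to0$, and substitute $\omega=\lambda_j+\epsilon x$. Then $\log f_{\vartheta'}-\log f_\vartheta$ tends to zero in measure on $|x|\le2$. But it equals
$$
\log w_{\kappa_j}(x\mp1)-\log w_{\kappa_j}(x)+o(1)
$$
plus a term free of $x$. The displayed difference of logarithms is not constant on $[-2,2]$, because $\kappa_j\ne0$. This contradiction gives $H^2\ge c\epsilon$.

By (7.3), moving only $\lambda$ gives a distance at most $C\epsilon^{1/2}$. By Fatou's lemma and the positivity of $J$, moving only $\eta$ gives a distance at least $c|\eta-\eta'|$. The triangle inequality now yields $c|\eta-\eta'|\le H+C\epsilon^{1/2}\le CH$.

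Therefore $n\int h^2\ge c(|u|+|v|^2)\ge c|s|-C$, which completes the proof. $\square$
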